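\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathcal N}
\newcommand{\Mt}{\mathcal M}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{The price of certifying the ground state in the multi-index matching problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The frozen glass phase of the random $d$-index matching problem was tested by branch and bound on samples with $M\le22$ sites per set. We ask how far this method can be improved. For every $d\ge3$, we prove that branch and bound with linear programming bounds needs a tree of size exponential in $M$, with high probability, however it splits the choices at a site. For branching on single variables and large $d$ we find the rate: the smallest tree has $\exp[(d/e+O(\ln d))M]$ leaves. This rate is attained by the elementary tree of Martin, M\'ezard and Rivoire. It is not lowered by optimal branching, nor by all the cuts that can be derived from any $e^{-4d}M$ constraints. We also obtain the tradeoff between the size of the tree and the energy that it certifies.
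\end{abstract}

\maketitle

The ground states of disordered systems are mostly studied with two tools. The cavity method works at infinite size, and exact optimization works at small size. It is important to know whether the gap between them can be closed by better search. For branch and bound (B\&B) the answer depends on the problem. Random integer programs with a fixed number of constraints have polynomial trees~\cite{DDM}, whereas certain classes of searches need exponential or nearly exponential time for independent sets in random graphs~\cite{Chvatal} and for the Euclidean traveling salesman~\cite{FP}. Growth rates have been estimated for particular search rules~\cite{CM}. Bounds valid for all rules usually leave the rate undetermined.

Matching problems offer a clear contrast. With two indices the linear programming (LP) relaxation is exact, and no branching is needed. For the Multi-Index Matching Problem (MIMP) with $d\ge3$ indices, Martin, M\'ezard and Rivoire~\cite{MMR} predicted a frozen glass phase, with ground state energy density $3.126$ when $d=3$. Their B\&B program reached $M=22$ sites per set. Its running time grew by a factor near $2.2$ per added site, and by a similar factor for $d=4$. Rigorous work has since dealt with the order of the optimum~\cite{FS,FKNP}, with heuristics~\cite{FS} and with planted solutions~\cite{VY}. We know of no earlier lower bound on LP-based trees for this model.

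Here we show that exponential growth is unavoidable for such trees, for every $d\ge3$. For branching on variables we show that the best possible growth factor is $e^{d/e}$, up to a power of $d$. In particular it cannot remain bounded as $d$ increases. To this accuracy the tree of~\cite{MMR} is already optimal. The proofs use no prediction of the cavity method.

\paragraph*{The random MIMP and its search trees ---}
There are $d$ sets $S_1,\dots,S_d$ of $M$ sites. A hyperedge $a$ contains one site of each set, and the rescaled costs $\xi_a$ are independent and uniform on $[0,M^{d-1}]$. The ground state energy $E_0$ is the minimum of $\sum_a\xi_ax_a$ over $x_a\in\{0,1\}$ subject to
\begin{equation}\label{con}
\sum_{a\ni v}x_a=1\quad\text{for every site }v .
\end{equation}
Throughout, $d$ is fixed and $M\to\infty$, and ``whp'' means with probability tending to one.

A search tree is a binary tree of decisions. In \emph{variable branching}, the two children of a node set $x_a=0$ and $x_a=1$. In the more general \emph{set branching}, the hyperedges through one site are divided into two sides, and each child allows only one side. The \emph{LP bound} of a node is the minimum cost of a real $x\ge0$ that obeys (\ref{con}) and the decisions above the node. It is $+\infty$ if there is no such $x$.

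We also consider a stronger bound. For a set $W$ of sites, take the convex hull of the 0/1 vectors that obey the decisions and the constraints (\ref{con}) for $v\in W$. The \emph{strengthened bound} minimizes the cost over the intersection of these hulls for all $|W|\le e^{-4d}M$. It thus includes every cut that follows from that many constraints.

A tree \emph{certifies} $E$ if the bound at each leaf is at least $E$. A B\&B run that proves optimality produces a tree certifying $E_0$, whatever its search order and its initial upper bound. The trees below may depend on the sample in any way.

\begin{theorem}
For every $d\ge3$ and $\kappa>0$ there is $c>0$ such that, whp, every tree with set branching and LP bounds that certifies $(d+\kappa)M$ has at least $e^{cM}$ leaves. Moreover $E_0>(d+0.0008)M$ whp, so certifying $E_0$ needs exponentially many leaves.
\end{theorem}

Let $\N(E)$ be the least number of leaves of a tree with variable branching and LP bounds that certifies $E$. Let $\N^+(E)\le\N(E)$ be the same quantity for strengthened bounds. For $C\ge1$ put
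\begin{equation}
\Psi(C)=\int_0^1\max\{0,\ln(Cu^{d-1})\}\,du=\ln C-(d-1)\big(1-C^{-1/(d-1)}\big).
\end{equation}
This function is increasing and 1-Lipschitz in $\ln C$, and $\Psi(e^{d-1})=(d-1)/e$.

\begin{theorem}
There is an absolute constant $K$ such that, for every $d\ge3$ and every fixed $C\in[1,e^{d-3}]$, whp
\begin{gather}
\Psi(C)-K\ln d\le\frac{\ln\N^+(CM)}M\le\frac{\ln\N(CM)}M\le\Psi(C)+2,\label{trade}\\
\frac de-K\ln d\le\frac{\ln\N^+(E_0)}M\le\frac{\ln\N(E_0)}M\le\frac de+K.\label{rate}
\end{gather}
\end{theorem}

Our $K$ is large, so the lower bounds of Theorem 2 are informative only at large $d$.

The function $\Psi$ has a simple meaning. When a fraction $u$ of the sites is still unmatched, each of them has about $Cu^{d-1}$ usable hyperedges of cost below $C$. We shall show that fractional matchings survive until this number falls to a power of $d$, and that the tree must pay for nearly all the choices made until then.

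\paragraph*{Annealed bounds ---}
We first locate $E_0$. The first moment gives
\[
\Pr(E_0\le xM)\le(M!)^{d-1}\frac{(xM^{2-d})^M}{M!},
\]
so $E_0\ge(e^{d-2}-o(1))M$ whp, as observed in~\cite{MMR2}. In the other direction we use Theorem 1.7 of~\cite{FKNP}. Consider a family of $M$-element sets with independent uniform $[0,1]$ weights on the elements, and suppose that any $j$ elements lie together in at most a fraction $\chi^{-j}$ of the sets. Then the lightest set weighs at most $K_0M/\chi$ whp, with $K_0$ absolute. Matchings satisfy this with $\chi=(M/e)^{d-1}$, so $E_0\le K_0e^{d-1}M$ whp.

The tree of~\cite{MMR} matches the sites of $S_1$ in a fixed order. It closes a node when hyperedges overlap or when the accumulated cost reaches a threshold $E$. For $E\le E_0$ it certifies $E$. Writing each multiple choice as a chain of variable branchings, we obtain at most $M^{d-1}+1$ leaves for each partial matching of cost below $E$. Let $Y_p$ be the sum of $e^{-\text{cost}/C}$ over the partial matchings of the first $p$ sites. Its disorder average satisfies
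\begin{equation}\label{ann}
\overline{Y_p}\le\prod_{i=0}^{p-1}C(1-i/M)^{d-1}\le Ce^{M\Psi(C)} .
\end{equation}
At most $e^{E/C}Y_p$ of these matchings cost less than $E$. Markov's inequality now gives the upper bound in (\ref{trade}), and with $C=e^{d-1}$ that in (\ref{rate}). The lower bound in (\ref{rate}) follows from that in (\ref{trade}) at $C=e^{d-3}$.

For $d\ge4$ we have $e^{d-2}>d+1$, which gives the bound on $E_0$ in Theorem 1. For $d=3$ we need a better estimate. Put $\beta=1/e$ and $\Omega_v=\sum_{a\ni v}e^{-\beta\xi_a}$, and condition on the unordered list of costs at each $v\in S_1$. The partition function then has mean $(M!)^2\prod_{v\in S_1}(\Omega_v/M^2)$. The variables $\ln\Omega_v$ are independent. They have bounded second moments, since $-\beta\min_{a\ni v}\xi_a\le\ln\Omega_v\le\Omega_v$. Also $\Omega_v$ converges in law to a variable $\Omega$ with
\[
\overline{e^{-t\Omega}}=e^{-e\,s(t)},\qquad s(t)=\int_0^t\frac{1-e^{-u}}u\,du .
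\]
Hence $E_0/M\ge e(2-\overline{\ln\Omega})-o(1)$ whp.

If $t$ is an independent standard exponential variable divided by $\Omega$, then $s(t)$ is exponential with rate $e$. Writing $h(s)=\ln(t/s)$ as a function of $s=s(t)$, we obtain $\overline{\ln\Omega}=1-\overline{h(s)}$. Therefore
\begin{equation}\label{three}
E_0/M\ge e+e\,\overline{h(s)}-o(1).
\end{equation}

The function $h$ is convex. Indeed $h'=(1-e^{-t})^{-1}-s^{-1}$ and $h''=s^{-2}-R^{-2}$, where $R=(1-e^{-t})\sqrt w$ and $w=(e^t-1)/t$. Since $1+e^t\ge2w$,
\[
\frac{dR}{ds}=\frac{2+e^t-w}{2\sqrt w}\ge\frac{1+w}{2\sqrt w}\ge1,
\]
so $R\ge s$. The tangent to $h$ at $0$ is $s/4$. Four more tangents follow from the series $s=\sum_{j\ge1}(-1)^{j+1}t^j/(j\,j!)$:
\[
\begin{array}{c|cccc}
t&0.5&1&2&4\\\hline
s&0.44384&0.79660&1.31926&1.96729\\
\text{slope}&0.28844&0.32664&0.39852&0.51034\\
\text{intercept}&-0.00888&-0.03280&-0.10968&-0.29436
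\end{array}
\]
Thus
\[
h(s)\ge s/4+0.0384(s-0.232)_++0.0382(s-0.629)_++0.0719(s-1.069)_++0.1118(s-1.653)_+ .
\]
As $e\,\overline{(s-u)_+}=e^{-eu}$, we get $e+e\,\overline h>2.71828+0.25+0.03252=3.0008$, as claimed.

It remains to prove the lower bounds on the size of the trees.

\paragraph*{The diluted hypergraph ---}
We fix the parameters
\[
L=100d,\quad\eta=L^{-3},\quad\sigma=L^{-5},\quad\delta=L^{-6},\quad\gamma=L^{-7},\quad\varepsilon=L^{-15},
\]
and an integer $k$, independent of $M$, with $D=dk\ge L^{40}$.

Generate the costs as follows. Each site has a Poisson clock of rate $1/d$, and at each ring it draws a uniform hyperedge through itself. If $a$ is first drawn at time $t_a$, put $\xi_a=M^{d-1}(1-\exp(-t_a/M^{d-1}))\le t_a$. These costs have the required law.

Let $G$ consist of the first $k$ draws of every site, and let $\tau_v$ be the time of the $k$th draw of $v$. Degrees in $G$ have mean $D$ and are at least $D/d$. The $\tau_v$ are independent with mean $D$, and a hyperedge of $G$ drawn by $v$ costs at most $\tau_v$. So whp every solution $x\ge0$ of (\ref{con}) supported on $G$ satisfies
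\begin{equation}\label{cost}
\sum_a\xi_ax_a\le\sum_v\tau_v\le2dDM .
\end{equation}

A set $U$ of sites is \emph{balanced of size $n$} if each $U\cap S_i$ has $n$ elements. We write $G[U]$ for the hyperedges of $G$ inside $U$. Their expected number is $n\Delta(n)$, where $\Delta(n)=D(n/M)^{d-1}$. For $H\subset G$, let $J_H(W)$ be the sum of $|a\cap W|$ over those $a\in H$ with $|a\cap W|\ge2$. Call $H$ \emph{$\Delta$-sparse} if $J_H(W)\le\sigma\Delta|W|$ whenever $|W|\le\delta M$.

\begin{lemma}
The following hold whp.

(a) If $0<|W|\le D^{-4}M$, then $\sum_{a\in G}(|a\cap W|-1)_+<\frac32|W|$, and hence $J_G(W)\le3|W|$. Moreover $G$ is $D$-sparse.

(b) The draws are distinct, and at most $\sqrt M$ pairs of them share two or more sites.

(c) Let $U$ be balanced of size $n\ge M/5$, with $\Delta(n)\ge L^{40}$. For all complex $z_v$ with $|z_v|\le1$,
\[
\Big|\sum_{a\in G[U]}\prod_{v\in a}z_v-n\Delta(n)\prod_{i=1}^d\Big(\frac1n\sum_{v\in U\cap S_i}z_v\Big)\Big|\le\varepsilon n\Delta(n).
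\]

(d) Let $U$ be balanced of size $n$, and let $F\subset G[U]$ with $|F|\ge L^2M$. Let $\mu_i$ be the law of the $i$th site of a uniform element of $F$, and ${\rm KL}(\mu_i)$ its relative entropy with respect to the uniform law on $U\cap S_i$. Then
\[
\sum_i{\rm KL}(\mu_i)\le\ln\frac{n\Delta(n)}{|F|}+2 .
\]
\end{lemma}

\pf The draws are independent, and each hyperedge is drawn $p=D/M^{d-1}$ times on average.

(a) Call the sum $X$ and put $w=|W|$. At most $w^jM^{d-j}/j!$ hyperedges meet $W$ in $j$ sites. Hence $\overline{z^X}\le\exp(Dzw^2/M)$ for $1\le z\le M/w$. There are at most $(edM/w)^w$ sets of size $w$.

For $w\le D^{-4}M$ take $z=M/(Dw)$. The probability that some such set has $X\ge3w/2$ is at most $[e^2dD^{3/2}(w/M)^{1/2}]^w$. The bracket is below $1/2$, and the sum over $w$ tends to zero. For $D^{-4}M<w\le\delta M$ take $z=e$. Since $J_G\le2X$, we get $\Pr(J_G(W)>\sigma Dw)\le e^{-\sigma Dw/4}$, against at most $(edD^4)^w$ sets.

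(b) The expected numbers of coinciding pairs and of pairs sharing two sites are $O(M^{2-d})$ and $O(1)$.

(c) Take an $\varepsilon/(10d)$-net of the unit disc that contains $1$ and has at most $L^{32}$ points. Fix $U$ and a vector $z$ with entries in the net. By Bernstein's inequality the error exceeds $\varepsilon n\Delta(n)/2$ with probability at most $4\exp(-\varepsilon^2n\Delta(n)/40)$. There are at most $(2L^{32})^{dM}$ choices, so a union bound applies. Rounding $z$ to the net changes each product by at most $\varepsilon/10$.

(d) Put $m=|F|$ and let $S$ be the sum of the entropies of the $\mu_i$. The claim is that $S\ge\ln(m/p)-2$. At most $e^{mS}$ ordered $m$-tuples of hyperedges have a given degree sequence. The expected number of subsets of $G$ with that sequence is therefore at most $(pe^S)^m/m!$. This is below $e^{-m}$ if the sequence violates the claim. For $m\ge L^2M$ there are at most $[e(1+m/M)]^{dM}\le e^{m/2}$ degree sequences. Summing over $m$ finishes the proof.
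\eop

From now on we fix a sample with these properties.

\paragraph*{Avoiding local contradictions ---}
We shall walk down a given tree while keeping the bound low. This is the Prover--Delayer method of~\cite{PI}, used for Theorem 2 with unequal weights as in~\cite{BGL}.

A \emph{state} consists of a partial matching $\Mt$ and a set $F$ of refused hyperedges. Let $U$ be the set of \emph{free} sites, those not covered by $\Mt$, and put $H=G[U]\setminus F$. A \emph{move} takes a hyperedge inside $U$ and not in $F$, and either accepts it into $\Mt$ or refuses it.

The tree can try to isolate a site, so we match endangered sites in advance, in the spirit of the closure arguments of proof complexity~\cite{AR}. To obtain a sharp rate, these additional hyperedges must be few.

\begin{lemma}
Let $\Delta\ge L^{40}$, and consider a state whose hypergraph $H=H_0$ is $\Delta$-sparse. Suppose that its degrees are at least $\Delta/d$, and lie in $(1\pm\eta/2)\Delta$ outside a set $B\subset U$ with $|B|\le L^{-8}M$. There is a rule that adds hyperedges of $H$ to $\Mt$, at the start and after each move, with the following property. After any $A\le\gamma M$ acceptances and $f\le\varepsilon\Delta M$ refusals, $B$ is covered, all free sites have degree $(1\pm\eta)\Delta$ in $H$, and the number of added hyperedges is at most
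\begin{equation}\label{rep}
4|B|+A/L+L^4f/\Delta\le\gamma M/(10d).
\end{equation}
\end{lemma}

\pf Mark the sites of every hyperedge that is accepted, or is placed by the procedure below. Call a free site \emph{weak} if it is in $B$, or if more than $\eta\Delta/2$ of its hyperedges in $H_0$ are refused or contain another marked site.

At the start and after each move we perform a \emph{repair}. It builds a provisional matching in the current $H$, initially empty, by placing hyperedges at levels $0,1,2,\dots$. Let $R_j$ be the set of sites of all hyperedges placed so far in this repair at levels $\ge j$, including those later evicted. While some weak site $v$ is not covered by the provisional matching, find the least $j$ such that a hyperedge of $H$ through $v$ avoids $R_j\setminus\{v\}$. Place it at level $j$ and evict the provisional hyperedges that it meets. There are fewer than $d$ of these, and they have lower levels. When all weak sites are covered, add the provisional matching to $\Mt$.

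After a repair no free site is weak, which gives the claims on $B$ and on the degrees. By Lemma 1(a), one move lowers the degree of a remaining site by at most $2d$. So each repair starts with degrees at least $\Delta/d$.

We now bound the number of placements, as long as at most $\delta M$ sites are marked. Within one repair, let $p_j$ count the placements at levels $\ge j$, and let $X_j$ be the set of sites $v$ that made them. For $j\ge1$ we have $X_j\subset R_{j-1}$, and every hyperedge of $H$ through $v\in X_j$ meets $R_{j-1}$ again. Sparsity gives $|X_j|\Delta/d\le\sigma\Delta dp_{j-1}$. The levels used by one site never decrease, and it places again only after its previous hyperedge is evicted. Hence
\[
p_j\le|X_j|+dp_{j+1}\quad(j\ge0),\qquad|X_j|\le d^2\sigma p_{j-1}\quad(j\ge1).
\]
Since $4d^3\sigma\le1$, downward induction gives $p_j\le p_{j-1}/(2d)$ for $j\ge1$. It follows that $p_0\le2|X_0|$.

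A site that places is covered at the end of that repair. So if $P$ and $X$ denote the number of placements and the set of placing sites over all repairs, then $P\le2|X|$. The set $R$ of marked sites contains $X$ and has at most $d(A+P)$ elements. By the definition of weak sites,
\[
|X\setminus B|\,\eta\Delta/2\le J_{H_0}(R)+df\le\sigma\Delta d(A+P)+df .
\]
As $4d\sigma/\eta\le1/2$, it follows that $P$ is at most the left side of (\ref{rep}). Then $|R|\le2d\gamma M\le\delta M/50$. Each step marks at most $d$ sites, so the limit $\delta M$ is never reached. In particular every repair terminates.
\eop

\paragraph*{Fractional matchings ---}
The states kept by this rule can be completed fractionally. For a real function $y$ on sites, write $y(a)=\sum_{v\in a}y_v$.

\begin{lemma}
Consider a state in which $U$ has size $n\ge M/5$, with $\Delta(n)\ge L^{40}$ and $|F\cap G[U]|\le\varepsilon n\Delta(n)$. Suppose that, for some $\Delta\ge L^{40}$, $H$ is $\Delta$-sparse with degrees in $(1\pm\eta)\Delta$.

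(a) If $y:U\to\mathbb R$ has median zero on each $U\cap S_i$, then $\sum_{a\in H}|y(a)-\theta|\ge\Delta\|y\|_1/L^2$ for every real $\theta$.

(b) There is a solution $x$ of (\ref{con}) that equals $1$ on $\Mt$, lies in $[1/(3\Delta),2/\Delta]$ on $H$, and vanishes elsewhere.

(c) For every $W$ with $|W|\le D^{-4}M$, this $x$ is a convex combination of 0/1 vectors obeying (\ref{con}) on $W$.
\end{lemma}

\pf (a) Put $T_\lambda=\{v:|y_v|>\lambda\}$ and $I(\lambda)=\sum_{a\in H}\min\{1,(y(a)-\theta)^2/\lambda^2\}$. We claim that
\begin{equation}\label{lev}
I(\lambda)\ge\frac{\Delta}{25d}|T_{4d\lambda}|-\sigma\Delta|T_\lambda| .
\end{equation}
Integration over $\lambda>0$ then gives $2\sum_H|y(a)-\theta|\ge(100L^{-2}-\sigma)\Delta\|y\|_1$, which suffices.

Suppose first that $|T_\lambda|\le\delta M$. If $|\theta|\le2d\lambda$, each hyperedge with one site in $T_{4d\lambda}$ and no other site in $T_\lambda$ contributes $1$ to $I(\lambda)$. There are at least $(1-\eta)\Delta|T_{4d\lambda}|-J_H(T_\lambda)$ of these. If $|\theta|>2d\lambda$, each hyperedge avoiding $T_\lambda$ contributes $1$, and there are at least $(1-\eta)n\Delta-2\delta M\Delta\ge\delta M\Delta$ of those. In both cases (\ref{lev}) holds.

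Suppose now that $|T_\lambda|>\delta M$. Some $U\cap S_i$ contains at least $|T_\lambda|/(2d)$ sites of $T_\lambda$ on which $y$ has the same sign. Its median is zero, so a fraction at least $|T_\lambda|/(2dn)$ of its ordered pairs of sites have values differing by more than $\lambda$.

Let $\omega$ be uniform on $[0,2/\lambda]$. The mean of $1-\cos\omega t$ is at most $2\min\{1,t^2/\lambda^2\}$, and it is at least $1/2$ when $|t|>\lambda$. Let $\phi(\omega)$ be the average of $e^{{\rm i}\omega y_v}$ on $U\cap S_i$. Then $1-|\phi|\ge(1-|\phi|^2)/2$ has mean at least $|T_\lambda|/(8dn)$. By Lemma 1(c) and the assumption on $F$, the average over $H$ of $\cos\omega(y(a)-\theta)$ is at most $|\phi(\omega)|+5\varepsilon$. Therefore
\[
\frac{2I(\lambda)}{|H|}\ge\frac{|T_\lambda|}{8dn}-5\varepsilon\ge\frac{|T_\lambda|}{10dn},
\]
and (\ref{lev}) follows from $|H|\ge(1-\eta)n\Delta$.

(b) Let $\Delta'=|H|/n$ and $r_v=\Delta'-\deg_H(v)$. We seek $x_a=(1+z_a)/\Delta'$ on $H$, with $|z_a|\le1/2$ and $\sum_{a\ni v}z_a=r_v$. By convex separation, such a $z$ exists if $\sum_vr_vy_v\le\frac12\sum_H|y(a)|$ for all $y$. Let $y^0$ be obtained from $y$ by subtracting its median in each set. Since $r$ sums to zero on each set, (a) gives
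\[
\sum_vr_vy_v=\sum_vr_vy^0_v\le2\eta\Delta\|y^0\|_1\le\frac2L\sum_H|y(a)| .
\]

(c) Call two hyperedges neighbors if they share a site of $W$. We claim that every nonempty $H'\subset H$ contains an $a$ whose neighbors in $H'$ have total $x$-weight at most $1-x_a$.

Suppose not. Let $W'$ be the set of sites of $W$ with degree at least $2$ in $H'$, and put $k_a=|a\cap W'|$. Each $a\in H'$ has $k_a\ge2$, by (\ref{con}). It also has a site in $W'$ of degree at least $6$, because $5d\cdot2/\Delta<1$. Hence
\[
|W'|=\sum_{a\in H'}\sum_{v\in a\cap W'}\frac1{\deg_{H'}(v)}\le\sum_{a\in H'}\Big(\frac{k_a-1}2+\frac16\Big)\le\frac23\sum_{a\in H'}(k_a-1),
\]
contrary to Lemma 1(a).

We can therefore order $H$ so that the earlier neighbors of each $a$ weigh at most $1-x_a$. In this order, give each $a$ a finite union of intervals in $[0,1]$, of total length $x_a$, disjoint from those of its earlier neighbors. Pick a uniform point of $[0,1]$, and select $\Mt$ together with the hyperedges whose intervals contain that point. The resulting 0/1 vector has mean $x$, and it almost surely covers each site of $W$ exactly once.
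\eop

\paragraph*{Exponential trees for every $d\ge3$ ---}
We prove Theorem 1, with $3\kappa$ in place of $\kappa$. The fractional matching of Lemma 3 is too expensive for this purpose. We use it instead to control the dual variables, and so to show that a few decisions cannot raise the LP bound much above $dM$. Set
\[
r=\lceil L^4/\kappa\rceil,\qquad t_0=L^4D^5,\qquad\Lambda=t_0(2d^2)^r,
\]
where $D\ge5^dL^{40}$ will be chosen large. Note that $\Lambda$ is polynomial in $D$.

The theorem of Dyer, Frieze and McDiarmid~\cite{DFM} concerns an LP with nonnegative variables, $m$ fixed equality constraints and independent uniform $[0,1]$ costs. It bounds the mean optimum by $m\max_a\hat x_a$, for any fixed feasible $\hat x$. With $\hat x_a=M^{1-d}$, the LP bound at the root has mean at most $dM$.

Let $\Phi$ be the maximum of $\sum_vy_v$ subject to $y(a)\le\xi_a$ for all $a$ and $-d\Lambda\le y_v\le\Lambda$. By weak duality $\overline\Phi\le dM$. Resampling one cost changes $\Phi$ by at most $(d+1)\Lambda$, since one site can be lowered to $-d\Lambda$. It has no effect unless the old or the new cost is below $d\Lambda$. The Efron--Stein inequality gives ${\rm Var}\,\Phi=O(M)$, so $\Phi\le(d+\kappa)M$ whp.

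Let $B$ be the set of sites with $\tau_v>2D$ or with degree in $G$ outside $(1\pm\eta/2)D$. By Chernoff bounds, there is $c_1=c_1(d)>0$ such that, for large $D$, whp
\begin{equation}\label{bad}
|B|+\sum_v(\tau_v-2D)_+\le e^{-c_1D}M .
\end{equation}
Concentration here follows from the independence of the $\tau_v$ and from the fact that changing one draw affects at most $2d$ degrees. We apply Lemma 2 to the empty state, with this $B$ and $\Delta=D$.

Call a hyperedge \emph{live} if it lies inside $U$ and costs at most $d\Lambda$. After the first repair, all hyperedges of $H$ cost at most $2D$ and so are live. At a node that branches at the site $v$, we proceed as follows. If $v$ is covered, we follow the side containing its hyperedge. If $v$ is free and all its live hyperedges are on one side, we follow that side. Otherwise we have a \emph{choice}: we take either side, accept a live hyperedge from it, and repair. Nothing is ever refused.

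Consider a node reached after $A\le\gamma M$ choices. Lemma 3 applies to the current state. The bound of the node is at most ${\rm cost}(\Mt)+Z$, where $Z$ is the optimum of the LP on $U$ restricted to live hyperedges. Lemma 3(b) shows that $0\le Z\le2Dn$. Let $y$ be an optimal dual solution, so that $\sum_Uy_v=Z$ and $y(a)\le\xi_a$ for live $a$.

With $x$ from Lemma 3(b), we have $\sum_Hx_a(2D-y(a))=2Dn-Z$, and all the terms are nonnegative. Thus $\sum_H|y(a)-2D|\le6D^2n$. By Lemma 3(a), the function $y$ minus its medians has $\ell_1$ norm at most $6L^2Dn$. The sum of the $d$ medians is then at most $2D+6L^2D$ in absolute value. Adding to the $d$ sets constants of zero sum changes neither $y(a)$ nor $Z$. We may therefore make the medians equal, and then
\[
\|y\|_1\le L^3DM .
\]

Let $Y^+_t=\{y>t\}$ and $Y^-_t=\{y<-t\}$. For $t\ge t_0$, every hyperedge of $H$ through $Y_t^+$ also meets $Y^-_{t/2d}$, because $y(a)\le2D$. The union of these two sets has at most $2d\|y\|_1/t\le D^{-4}M$ sites. Lemma 1(a) gives $(D/2)|Y^+_t|\le3(|Y^+_t|+|Y^-_{t/2d}|)$, whence $|Y_t^+|\le(12/D)|Y^-_{t/2d}|$.

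For $\lambda\ge t_0$, truncating $y$ to $[-d\lambda,\lambda]$ therefore lowers its sum by
\[
\int_\lambda^\infty|Y_t^+|\,dt-\int_{d\lambda}^\infty|Y^-_t|\,dt\le\frac{24d}D\int_{\lambda/2d}^{d\lambda}|Y_t^-|\,dt .
\]
For $\lambda=t_0(2d^2)^i$ with $0\le i<r$, the intervals on the right do not overlap. So for one such $\lambda$ the loss is at most $24dL^3M/r\le\kappa M$.

Extend the truncated function by the value $-d\Lambda$ on the covered sites. It is admissible for $\Phi$. Indeed, its sum is negative on a hyperedge that contains a covered site or a site raised by the truncation. On every other live hyperedge its sum has not increased, and all remaining hyperedges cost more than $d\Lambda$. Hence $Z\le\Phi+\kappa M+d^2\Lambda|\Mt|$.

Also ${\rm cost}(\Mt)\le d\Lambda|\Mt|+\sum_v(\tau_v-2D)_+$, and $|\Mt|\le4|B|+2A$ by (\ref{rep}). The bound of the node is thus at most
\[
(d+2\kappa)M+2d^2\Lambda(4|B|+2A)+\sum_v(\tau_v-2D)_+ .
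\]
By (\ref{bad}) we can choose $D$ large, and then $c_2>0$ small, so that this is below $(d+3\kappa)M$ whenever $A\le c_2M$. No such node is a leaf. Both sides are available at each choice, so the tree has at least $2^{\lfloor c_2M\rfloor}$ leaves. This proves Theorem 1.

\paragraph*{The growth rate ---}
We now prove the lower bound in (\ref{trade}). Take $k=\lfloor C/(3d^2)\rfloor$, so that $2dD<C$ and $D\le e^d$, and put
\[
b(n)=40\,(5n/M)^7\ln L,\qquad b_0=b(M)=O(\ln d).
\]
If $D<e^{2b_0}$, then $\Psi(C)\le\ln C=O(\ln d)$ and there is nothing to prove. Otherwise, fix a tree with variable branching that certifies $CM$ with strengthened bounds. Extend it below its leaves by querying all hyperedges in some order.

We descend this tree at random, in stages. Let $n_j$ be the size of $U$ at the start of stage $j$, with $n_0=M$. Write $\Delta_j=\Delta(n_j)$, $b_j=b(n_j)$ and $\rho_j=e^{b_j}/\Delta_j$. During stage $j$ we answer as follows.
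\begin{itemize}
\item A query $a\in H$ is accepted with probability $\rho_j$, with answer $1$. Otherwise it is refused, with answer $0$. We then repair.
\item Any other query receives the answer $1$ if $a\in\Mt$, and $0$ if not.
\end{itemize}
A stage ends after $m=\lfloor\gamma M\rfloor$ acceptances. The walk stops at the first $j$ with $\Delta_j<e^{2b_0}$. We shall have $\Delta_{j+1}\ge\Delta_j/2$, so $\Delta_j\ge L^{40}$ throughout. Since $D\le e^d$, this also gives $n_j\ge M/5$, and hence $b_j\ge40\ln L$.

The difficulty is that the tree chooses the queries. It could try to steer $U$ towards a region whose hyperedges have already been refused. We prevent this by letting $b_j$ decrease, which leaves the tree less and less control over the accepted hyperedges. Let $F_j$ be $F\cap G[U]$ at the start of stage $j$. We show by induction that, with probability $1-o(1)$ over the walk, at that time
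\begin{equation}\label{inv}
H\text{ is $\Delta_j$-sparse with degrees}\ge\Delta_j/d,\qquad|F_j|\le e^{-b_j}n_j\Delta_j .
\end{equation}
This holds for $j=0$. There are $O(1)$ stages, so it suffices to treat one. We drop the index $j$ from $n,\Delta,b,\rho$, and put $\alpha=m/n\le5\gamma$.

\emph{The exceptional set.} Since $e^{-b}\le\varepsilon$, the estimate of Lemma 1(c) holds for $H$ with error $2\varepsilon n\Delta$. Apply it to indicator functions. First, the set $B_1$ of sites with degree outside $(1\pm\eta/2)\Delta$ has at most $8d\varepsilon n/\eta$ elements. Second, for all $W\subset U$,
\begin{equation}\label{pairs}
J_H(W)\le\sum_{a\in H}|a\cap W|(|a\cap W|-1)\le\Delta|W|^2/n+d^2\varepsilon n\Delta .
\end{equation}
Let $B_2\subset U$ be maximal under inclusion subject to $|B_2|\le2\delta M$ and $J_H(B_2)\ge\sigma\Delta|B_2|/2$. By (\ref{pairs}), $|B_2|\le4d^2\varepsilon M/\sigma\le\delta M$. The function $J_H$ is superadditive on disjoint sets. By maximality, every $W\subset U\setminus B_2$ with $|W|\le\delta M$ therefore has $J_H(W)\le\sigma\Delta|W|/2$.

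We run the stage with the rule of Lemma 2 for $B=B_1\cup B_2$, which has at most $L^{-8}M$ sites. Let $Q$ be the set of queries decided by a coin during the stage. Such queries do not run out, since $H$ remains nonempty and its hyperedges have not yet been queried. With probability $1-o(1)$,
\[
|Q|=(1+o(1))\,m/\rho=(1+o(1))\,\alpha e^{-b}n\Delta\le\varepsilon\Delta M .
\]
We abandon the walk if this estimate, or the martingale estimate below, fails. Lemma 2 then gives $m\le n_j-n_{j+1}\le m(1+1/d)$. Consequently
\begin{equation}\label{shrink}
n_{j+1}\Delta_{j+1}\ge e^{-\alpha(d+2)}n\Delta,\qquad\Delta_{j+1}\ge\Delta/2,\qquad b_{j+1}\le(1-\alpha)^7b\le(1-6\alpha)b .
\end{equation}
At the end of the stage $B_2$ is covered and the degrees lie in $(1\pm\eta)\Delta$. This proves the first part of (\ref{inv}) for $j+1$.

\emph{The refused hyperedges.} Let $F'$ be the part of $F_j$ still inside $U$ at the end of the stage. We claim that
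\begin{equation}\label{decay}
|F'|\le(1+o(1))\,e^{-\alpha(d-5b)}e^{-b}n\Delta .
\end{equation}
As $e^{-\alpha d}\ge1/2$, we may assume that $|F'|\ge e^{-b}n\Delta/2$.

Let $q(a)$ count the hyperedges of $Q$ queried so far that meet $a$. Consider the sum of $(1-\rho)^{-q(a)}$ over those $a\in F_j$ that meet no accepted query. It is a martingale, since a query meeting $a$ removes its term with probability $\rho$ and otherwise divides it by $1-\rho$. After the very first repair, all free sites have degree at most $2D$ in $G$. So the increments are bounded independently of $M$, and there are $O(M)$ steps. By Azuma's inequality the final value is $|F_j|+o(M)$ with probability $1-o(1)$. Jensen's inequality then gives
\begin{equation}\label{mart}
|F'|\,e^{\rho\bar q}\le|F_j|+o(M),
\end{equation}
where $\bar q$ is the average over $F'$ of the final $q(a)$.

Let $\mu_i$ and $\nu_i$ be the marginals of $F'$ and $Q$ on the $n$ sites of $S_i$ that were free at the start of the stage. By Lemma 1(b), $\bar q\ge|Q|\sum_i\langle\mu_i,\nu_i\rangle-o(1)$. The Cauchy--Schwarz inequality, and the bound of squared Hellinger distance by relative entropy, give
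\[
n\langle\mu_i,\nu_i\rangle\ge\langle\sqrt{\mu_i},\sqrt{\nu_i}\rangle^2\ge1-\|\sqrt{\mu_i}-\sqrt{\nu_i}\|_2^2\ge1-2\,{\rm KL}(\mu_i)-2\,{\rm KL}(\nu_i).
\]
Both $F'$ and $Q$ have more than $L^2M$ elements, because $\Delta\ge e^{2b_0}$. Lemma 1(d) gives
\[
\sum_i{\rm KL}(\mu_i)\le b+3,\qquad\sum_i{\rm KL}(\nu_i)\le b+7\ln L+3 .
\]
Since $b\ge40\ln L$, we obtain $\rho\bar q\ge\alpha(d-5b)-o(1)$. With (\ref{mart}) this proves (\ref{decay}).

Finally $F_{j+1}\subset F'\cup Q$. By (\ref{shrink}) and (\ref{decay}), for large $M$,
\[
\frac{|F_{j+1}|}{n_{j+1}\Delta_{j+1}}\le e^{-b}\big(e^{\alpha(5b+2)}+2\alpha\big)+o(1)\le e^{-b+6\alpha b}\le e^{-b_{j+1}} .
\]
This completes the induction.

\emph{Counting leaves.} At the end of a walk that is not abandoned, Lemma 3 applies with the $\Delta$ of the last stage. Its vector $x$ agrees with all the answers given, and so do the 0/1 vectors of part (c). Since $e^{-4d}\le D^{-4}$, it is feasible for the strengthened bound at every node of the walk. By (\ref{cost}) it costs less than $CM$. The walk has therefore met no leaf of the original tree.

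Two different such walks separate at a coin toss, so they lie above different leaves. Their probabilities sum to $1-o(1)$, and each is at most $\prod_j\rho_j^m$. Comparing the sum below with the integral that defines $\Psi$, and using $\Psi(D)\le d$, we find
\[
\sum_jm\ln\frac1{\rho_j}\ge\Big(1-\frac1d\Big)\sum_j(n_j-n_{j+1})\ln\Delta_j-Mb_0\ge M\big(\Psi(D)-3b_0-1\big).
\]
As $\Psi(D)\ge\Psi(C)-\ln(6d)$, the tree has at least $\exp[M(\Psi(C)-O(\ln d))]$ leaves, with an absolute implied constant. This proves Theorem 2.

\paragraph*{Discussion ---}
We have shown that the exponential cost met in~\cite{MMR} is shared by all searches with set branching and LP bounds, as soon as $d\ge3$. At large $d$, with variable branching, the whole advantage of optimal branching and of the strengthened bound lies within the $O(\ln d)$ term of the rate. Even crude estimates are expensive. By (\ref{trade}), certifying an energy density $e^{td}$ with $0<t<1$ takes $\exp[(t-1+e^{-t}+o(1))dM]$ leaves, where $o(1)$ vanishes as $d\to\infty$.

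The rate $d/e$ is a property of these trees, and a different method does better. Following Horowitz and Sahni~\cite{HS}, list separately the partial matchings of the two halves of $S_1$ that cost at most $K_0e^{d-1}M$. Then join those that cover complementary sets of sites, keeping the cheapest matching for each set. For $C=e^{d-1}$ and $p\le\lceil M/2\rceil$, the product in (\ref{ann}) is $O(2^{(d-1)M/2})$. So whp this finds and certifies the ground state in time $\exp[(\frac12d\ln2+O(1))M]$. Since $\frac12\ln2=0.346\ldots$ is less than $1/e=0.367\ldots$, at large $d$ it is exponentially faster than every tree covered by Theorem 2. It does, however, use exponential memory.

Our proofs do not cover semidefinite bounds, branching on general linear inequalities, or searches that reuse work between subtrees. It would also be interesting to know whether set branching has the same rate $d/e$, and to find the best growth factor at $d=3$.

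\end{document}
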